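\documentclass[11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp thresholds in the Maximum Principle for the Sweeping Process]
{Sharp thresholds in the Maximum Principle for the Sweeping Process with a smooth set in Lipschitz motion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the free endpoint Mayer problem for a controlled sweeping process whose moving set
$C(t)=\{g(t,\cdot)\le 0\}\subset\R^n$ is smooth in space but only Lipschitz in time, as in the Maximum Principle of Arroud and Colombo.
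Let $g$ be Lipschitz, uniformly semiconvex in space and nondegenerate near its zero set, and let $K(t)$ be the Lipschitz constant of the
Hessian of $g(t,\cdot)$. We prove that the Maximum Principle, with an adjoint vector of finite $q$-variation, holds for all such problems with
$K\in L^r$ if and only if $r\ge 1/2$, $q\ge 3/2$ and $(r,q)\ne(1/2,3/2)$. No pointing condition is needed.
For $r<1/2$ the unique optimal control may minimize the Hamiltonian on an interval, and an adjoint vector of bounded variation may fail to exist
even for uniformly convex, uniformly analytic sets. For $r>1/2$, the penalization of Moreau--Yosida type converges with order $2/3$, which is
optimal in the worst case. The corresponding exponents are found for every degree $s>2$ of spatial smoothness.
\end{abstract}
\maketitle

\section{Introduction}\label{intro}
In Moreau's sweeping process a point is confined to a moving closed set $C(t)$, whose boundary pushes it along the inner normal
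when necessary. With a controlled drift the dynamics reads
\begin{equation}\label{SP}
\dot x(t)\in -N_{C(t)}(x(t))+f(x(t),u(t)),\quad x(0)=x_0\in C(0),\quad u(t)\in U,\quad t\in[0,T].
\end{equation}
The usual hypotheses are that $C(t)$ is uniformly prox-regular and Lipschitz in $t$ for the Hausdorff distance.
Each measurable control then produces exactly one trajectory \cite{ET}. This paper is about necessary conditions for the minimization
of a cost $h(x(T))$ subject to \eqref{SP}.

Building on work of Brokate and Krej\v{c}\'{\i} \cite{BK} and of Sene and Thibault \cite{ST}, Arroud and Colombo \cite{AC} stated a
Maximum Principle for this problem, with an adjoint vector of bounded variation. (We always refer to the arXiv version of \cite{AC}.)
They require that each $C(t)$ have a $C^3$ boundary. A distinctive feature of their setting is that this is asked \emph{at each fixed time only}:
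nothing is assumed on how the normal depends on $t$, nor on how large the $C^3$ norm may become. They also impose an inward or outward pointing
condition. As printed, the outward one asks the pressure against the boundary to exceed its a priori upper bound, so that neither condition allows the
optimal trajectory to slide along $\partial C(t)$ (see Section \ref{stat}). One would like to weaken these conditions or to drop them.

Later work has dropped them, under more regularity in time. De Pinho, Ferreira and Smirnov treated fixed sets \cite{PFS1} and then sets defined by
inequalities $g_i(t,x)\le0$, with $g_i$ of class $C^2$ in $(t,x)$ \cite{PFS2}. Chamoun and Zeidan \cite{CZ} and Bettiol, Bruneau and Rouot \cite{BBR}
weaken this, but still require $\nabla_xg_i$ to be Lipschitz in $t$. The last three papers allow corners and endpoint constraints,
which we do not consider, and they all obtain $BV$ adjoint vectors. Hermosilla and Palladino \cite{HP} derive conditions of a different form by
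an exact penalization. To our knowledge, the question of what is true for sliding trajectories in the setting of \cite{AC} has remained open.

We answer it for sets $C(t)=\{g(t,\cdot)\le0\}$, where $g$ is Lipschitz, uniformly semiconvex in $x$ and nondegenerate near its zero set.
Let $K(t)$ be the Lipschitz constant of $\nabla_x^2g(t,\cdot)$. We first describe two obstructions. Both occur under all the standing assumptions
of \cite{AC}, with convex sets, and with a pressure equal to at least any prescribed fraction $\vartheta<1$ of its upper bound.
\begin{itemize}
\item The Maximum Principle can be false, whatever regularity is allowed for the adjoint vector. In our example $K\in L^r$ for all $r<1/2$,
each $C(t)$ coincides near the optimal point $x_\ast(t)$ with a fixed half space, and the unique optimal control strictly \emph{minimizes}
the Hamiltonian on an interval.
\item If $K$ is bounded, there may be no adjoint vector of finite $q$-variation for any $q<3/2$. Bounded variation can fail even if the
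boundaries are uniformly analytic.
\end{itemize}
Both exponents are exact. If $K\in L^{1/2}$, then the Maximum Principle holds with no pointing condition, and with an adjoint vector of
finite $q$-variation for any $q>3/2$. The value $q=3/2$ is allowed if $K\in L^r$ for some $r>1/2$, and a third example shows that it is not allowed in general for $r=1/2$.
For $r>1/2$ the same estimates show that the penalization of Moreau--Yosida type converges with order $2/3$, in place of the
order $1/2$ given by the classical monotonicity argument. A fourth example shows that $2/3$ is optimal in the worst case.
We prove all this for an arbitrary degree $s>2$ of spatial smoothness, the numbers above being those for $s=3$.

The reason for these exponents is that a ripple of height $\tau$ and wavelength $\tau^{1/3}$ has bounded third derivatives, can be created in time
$\tau$ by a Lipschitz motion, and tilts the normal by $\tau^{2/3}$. Moreover, $\int K^{1/2}dt$ is invariant under simultaneous dilations of space and time.
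At this critical exponent, interpolation leads to a divergent sum over dyadic scales. We use semiconvexity to cut the sum after logarithmically many terms,
in the spirit of the inequality of Brezis and Gallouet \cite{BG}.

Several ingredients are borrowed. The scheme of penalizing the constraint and estimating the normal component of the approximate adjoint vectors
comes from \cite{BK,AC}, and its combination with Ekeland's principle appears in \cite{PFS2}.
Young's integral was used for sweeping processes with rough forcing in \cite{CMR}; here the trajectories are Lipschitz and only the adjoint equation is rough.
Equations driven by tangential projections along paths of bounded variation were studied by Burdzy and Lee \cite{BL}.
The second example is a lacunary series of Weierstrass type, and the fourth is a version of the Stokes drift caused by a travelling wave.

Section \ref{stat} lists the assumptions and the results. The positive statements are proved in Sections \ref{normal} to \ref{adjoint},
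and the examples are constructed in Section \ref{Ex}.

\section{Preliminaries}\label{prelim}
The symbols $\nabla$ and $\nabla^2$ refer to the state variable, and $\nabla_xf$ is the Jacobian matrix of $f$.
Given $s>0$, write $s=l+\alpha$ with $l$ an integer and $0<\alpha\le1$. For $\varphi$ of class $C^l$ on $\R^n$ set
\[
[\varphi]_s:=\sup_{x\ne y}\frac{|D^l\varphi(x)-D^l\varphi(y)|}{|x-y|^\alpha}.
\]
Thus $[\varphi]_3$ is the Lipschitz constant of the Hessian. For an integer $0<j<s$, Taylor's formula on balls of radius $R$ gives
$\|D^j\varphi\|_\infty\le c(R^{-j}\|\varphi\|_\infty+R^{s-j}[\varphi]_s)$. Optimizing in $R$ yields the Landau--Kolmogorov inequality
\begin{equation}\label{LK}
\|D^j\varphi\|_\infty\le c\,\|\varphi\|_\infty^{1-j/s}\,[\varphi]_s^{j/s}.
\end{equation}

For $q\ge1$, the $q$-variation of a function $\varphi$ on an interval $I$ is
\[
V_q(\varphi;I):=\sup\Big(\sum_i|\varphi(t_{i+1})-\varphi(t_i)|^q\Big)^{1/q},
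\]
the supremum being over finite increasing sequences in $I$. We omit $I$ if $I=[0,T]$. A function of finite $q$-variation has one-sided limits
everywhere, and has finite $q'$-variation for all $q'>q$. We need two classical facts.

\emph{Young's theorem} \cite{Y}. Let $q<2$ and let $\varphi,\psi$ have finite $q$-variation on $I=[a,b]$, one of them being continuous.
Then the Riemann--Stieltjes integral $\int_I\varphi\,d\psi$ exists, and
\begin{equation}\label{young}
\Big|\int_I\varphi\,d\psi-\varphi(t)\big(\psi(b)-\psi(a)\big)\Big|\le c_qV_q(\varphi;I)V_q(\psi;I)\quad\text{for all }t\in I.
\end{equation}
In particular,
\begin{equation}\label{young2}
V_q\Big(\int_a^{\,\cdot}\varphi\,d\psi;I\Big)\le\big(\sup_I|\varphi|+c_qV_q(\varphi;I)\big)V_q(\psi;I).
\end{equation}

\emph{Helly's theorem} (see \cite{CG}). A uniformly bounded sequence of functions with uniformly bounded $q$-variation has a subsequence which converges
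at every point, and the limit has finite $q$-variation.

\section{Standing assumptions and statement of the main results}\label{stat}
Fix a real number $s>2$. We assume that there are positive constants $L,c_0,\beta$ for which the following hold.
\begin{itemize}
\item[$(H_1)$:] $C(t)=\{x\in\R^n:g(t,x)\le0\}$, where $g:[0,T]\times\R^n\to\R$ satisfies:
\begin{itemize}
\item[$(H_{1.1})$:] $|g(t,x)-g(t',x')|\le L(|t-t'|+|x-x'|)$;
\item[$(H_{1.2})$:] for every $t$, $K(t):=[g(t,\cdot)]_s$ is finite and $\nabla^2g(t,\cdot)\ge-L\,\mathrm{Id}$;
\item[$(H_{1.3})$:] $|\nabla g|\ge c_0$ wherever $|g|\le c_0$.
\end{itemize}
\item[$(H_2)$:] $U\subset\R^m$ is nonempty and compact.
\item[$(H_3)$:] $f$ and $\nabla_xf$ are continuous on $\R^n\times U$, with $|f|\le\beta$ and $|\nabla_xf|\le L$.
\item[$(H_4)$:] $h\in C^1(\R^n)$.
\end{itemize}
The function $K$ is lower semicontinuous, hence measurable, and may be unbounded. The lower bound on the Hessian gives
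\begin{equation}\label{semi}
\langle\nabla g(t,x),y-x\rangle\le g(t,y)-g(t,x)+\tfrac L2|y-x|^2,
\end{equation}
so $C(t)$ is $c_0/L$-prox-regular. By steepest descent, a point with $0<g(t,x)\le c_0$ is within distance $g(t,x)/c_0$ of $C(t)$.
Hence $C(\cdot)$ is Lipschitz for the Hausdorff distance, with constant $\gamma:=\|\partial_tg\|_\infty/c_0$.
By \cite[Theorem 1]{ET}, for every measurable control $u$ the problem \eqref{SP} has a unique solution, and $|\dot x-f(x,u)|\le\beta+\gamma$. Thus
\begin{equation}\label{eta}
\dot x=f(x,u)-\eta\,\nabla g(t,x),\qquad 0\le\eta\le(\beta+\gamma)/c_0,\qquad \eta\,g(t,x)=0\quad\text{a.e.}
\end{equation}

\emph{Problem $(P)$} consists in minimizing $h(x(T))$ over all measurable controls. Given a global minimizer $(x_\ast,u_\ast)$, let $\eta_\ast$ be the
corresponding function in \eqref{eta}, and set
\[
I_\partial:=\{t:x_\ast(t)\in\partial C(t)\},\qquad
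\nu:=\frac{\nabla g}{\max\{c_0,|\nabla g|\}},\qquad \nu_\ast(t):=\nu(t,x_\ast(t)).
\]
The vector $\nu$ is a Lipschitz function of $\nabla g$, and on $\partial C(t)$ it is the unit outer normal.

\begin{defn}
Let $q\ge1$. The minimizer $(x_\ast,u_\ast)$ \emph{satisfies $(MP_q)$} if there are $p:[0,T]\to\R^n$ and $\mu:[0,T]\to\R$, both of finite $q$-variation,
with the following properties:

\smallskip
\noindent$\bullet$ (adjoint equation) for all $t$, the Lebesgue and Riemann--Stieltjes integrals below exist and
\begin{equation}\label{adj}
p(t)=p(T)+\int_t^T\big(\nabla_xf(x_\ast,u_\ast)^\top-\eta_\ast\nabla^2g(\tau,x_\ast)\big)p\,d\tau-\int_t^T\nu_\ast\,d\mu;
\end{equation}
\noindent$\bullet$ (transversality condition)
\begin{equation}\label{trans}
-p(T)=\nabla h(x_\ast(T));
\end{equation}
\noindent$\bullet$ (maximality condition)
\begin{equation}\label{max}
\langle p(t),f(x_\ast(t),u_\ast(t))\rangle=\max_{u\in U}\langle p(t),f(x_\ast(t),u)\rangle\quad\text{for a.e. }t;
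\end{equation}
\noindent$\bullet$ (complementarity) $\mu$ is constant on each interval disjoint from $I_\partial$, and $\eta_\ast\langle\nu_\ast,p\rangle=0$ a.e.
\end{defn}

For $q=1$ this is the customary form of the Maximum Principle for \eqref{SP}. Define
\[
r_s:=\frac1{s-1},\qquad q_s:=\frac s{s-1}\in(1,2).
\]

\begin{thm}\label{main}
Let $0<r\le\infty$ and $1\le q<\infty$. The following are equivalent.
\begin{enumerate}[(a)]
\item In every dimension, every global minimizer of every problem $(P)$ satisfying $(H_1)$--$(H_4)$ and $K\in L^r(0,T)$ satisfies $(MP_q)$.
\item $r\ge r_s$, $q\ge q_s$, and $(r,q)\ne(r_s,q_s)$.
\end{enumerate}
\end{thm}

Neither convexity nor an outward pointing drift lowers the thresholds $r_s$ and $q_s$. Let $d_S(t,\cdot)$ be the signed distance from $C(t)$, and consider the condition
\begin{equation}\label{M}\tag{$M_\vartheta$}
\partial_td_S(t,x_\ast(t))+\langle\nu_\ast(t),f(x_\ast(t),u)\rangle\ge\vartheta(\gamma+\beta)\quad\text{for a.e. }t\in I_\partial\text{ and all }u\in U.
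\end{equation}
The outward pointing condition of \cite{AC} is \eqref{M} for some $\vartheta>1$. Since the left hand side is at most $\gamma+\beta$, it forces $I_\partial$ to be
a null set. The inward one also excludes sliding \cite[Proposition 5.3]{AC}. The example in \cite[Section 8]{AC} satisfies \eqref{M} with some $\vartheta\in(0,1)$.

\begin{thm}\label{counter}
Let $\vartheta<1$. For each item below there is a problem $(P)$ satisfying $(H_1)$--$(H_4)$, with $C(t)$ and $U$ compact and convex, $f$ smooth, Lipschitz and affine in $u$,
and $h$ linear, whose minimizers exist and satisfy $I_\partial=[0,T]$ and \eqref{M}, and which has the stated properties.
\begin{enumerate}[(i)]
\item $n=3$, each $g(t,\cdot)$ is of class $C^\infty$, and $K\in L^r$ for all $r<r_s$. The minimizer is unique, and for every $t$ the set $C(t)$ coincides with
$\{x_3\ge0\}$ near $x_\ast(t)$. For every solution $p$ of \eqref{adj} and \eqref{trans}, $u_\ast(t)$ is the strict minimizer, and not a maximizer, of
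$\langle p(t),f(x_\ast(t),\cdot)\rangle$ on $U$ for a.e. $t\in[0,T/4]$.
\item $n=2$, the sets are uniformly convex, $g$ is $C^1$ in $(t,x)$, and $K$ is bounded. For no minimizer and no $q<q_s$ do
\eqref{adj}--\eqref{max} have a solution $(p,\mu)$ of finite $q$-variation.
\item $n=2$, the sets are uniformly convex, and $g$ is $C^1$ in $(t,x)$ and real analytic in $x$, uniformly in $t$. For no minimizer do
\eqref{adj}--\eqref{max} have a solution $(p,\mu)$ of bounded variation.
\end{enumerate}
\end{thm}

\begin{rem}
For $s\ge3$ these problems meet all the standing assumptions of \cite{AC}, and they also violate the conclusion of \cite[Theorem 3.2]{AC} in its original form.
Indeed, the linearized maximality condition used there is the same as \eqref{max}, because $f$ is affine in $u$. The adjoint equation enters the proofs only through
two consequences, which hold for either form: in (i) the tangential components of $p$ are constant, and in (ii) and (iii) the jump of $p$ at $T$ is normal.
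So the examples do not contradict that theorem as printed, but they show that its constant $\gamma+\beta$ cannot be replaced by any smaller multiple.
The obstacle in the proof is the mixed derivative $\partial_t\nabla_xd_{C(t)}$. It does not appear in the formula for $\dot\xi_n$ in \cite[Section 7.1]{AC}, and
for a moving set it is not controlled by the hypotheses.
\end{rem}

The last result concerns the penalized dynamics
\begin{equation}\label{MY}
\dot x_\eps=f(x_\eps,u)-\frac1\eps\,g^+(t,x_\eps)\nabla g(t,x_\eps),\qquad x_\eps(0)=x_0.
\end{equation}
If $g=d_S$ in a uniform neighborhood of the boundaries and $\eps$ is small, this is the Moreau--Yosida regularization used in \cite{ST,AC}.

\begin{thm}\label{rate}
Assume $(H_1)$--$(H_3)$, let $(r,q)$ be as in Theorem \ref{main}(b), and let $K\in L^r$. There are $c,\eps_0>0$, depending only on $n,s,r,q,T,L,c_0,\beta$ and on a bound for
$\|K\|_{L^r}$, such that for every control the solutions of \eqref{SP} and \eqref{MY} satisfy
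\[
\|x_\eps-x\|_\infty\le c\,\eps^{1/q}\quad\text{for }0<\eps<\eps_0.
\]
In particular the order is $1-1/s$ if $r>r_s$. Conversely, for every small $\eps$ there are planar data with $T=c_0=\beta=1$, $L=2$ and $K\le1$ for which
$|x_\eps(1)-x(1)|\ge\eps^{1-1/s}/20$.
\end{thm}

In Sections \ref{normal} to \ref{adjoint} we assume that $(r,q)$ satisfies (b) and that $K\in L^r$. After decreasing $r$ and $q$, we may suppose that $r<\infty$ and $q<2$.
The letter $c$ denotes constants which depend only on the quantities listed in Theorem \ref{rate} (and on $h$ and $x_0$, where the cost is involved).

\section{Oscillation of the normal}\label{normal}
Set $k(t):=K(t)^{1/(s-1)}$ and $\kappa(t):=\|\nabla^2g(t,\cdot)\|_\infty$. Applying \eqref{LK} to $\nabla g(t,\cdot)$, with $s-1$ in place of $s$, we get
\begin{equation}\label{kappa}
\kappa\le c\,k\in L^1(0,T).
\end{equation}
Semiconvexity allows one to compare the gradients at two times by using the curvature at only one of them.

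\begin{lem}\label{oneside}
For all $t,t'$ we have $\|\nabla g(t,\cdot)-\nabla g(t',\cdot)\|_\infty^2\le4L\,|t-t'|\,(L+\kappa(t'))$.
\end{lem}
\begin{proof}
Let $\Delta=g(t,\cdot)-g(t',\cdot)$ and $\Lambda=L+\kappa(t')$. Then $|\Delta|\le L|t-t'|$ and $\nabla^2\Delta\ge-\Lambda\,\mathrm{Id}$, so
\[
2L|t-t'|\ge\Delta(x+v)-\Delta(x)\ge\langle\nabla\Delta(x),v\rangle-\tfrac\Lambda2|v|^2.
\]
Take $v=\nabla\Delta(x)/\Lambda$.
\end{proof}

\begin{prop}\label{osc}
Let $x:[0,T]\to\R^n$ be Lipschitz. Then, for all $a<b$,
\begin{equation}\label{osceq}
|\nabla g(b,x(b))-\nabla g(a,x(a))|^q\le c\int_a^b(1+K^r)\,dt,
\end{equation}
where $c$ depends also on the Lipschitz constant of $x$. The same holds with $\nu$ in place of $\nabla g$.
\end{prop}
\begin{proof}
Let $\omega$ be the integral in \eqref{osceq}. Since $\nabla g$ is bounded, we may assume that $\omega\le1$. Set $\varrho=r(s-1)\ge1$ and $\tau_j=2^{-j}(b-a)$, and note that
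$\tau_0\le\omega$.

Fix $t\in\{a,b\}$, and let $I_j\subset[a,b]$ be the interval of length $\tau_j$ having $t$ as an endpoint. Choose $t_j\in I_j$ with $K(t_j)^r\le\omega/\tau_j$,
using the same $t_0$ for both values of $t$. Then
\[
\tau_jk(t_j)\le\tau_j^{1-1/\varrho}\omega^{1/\varrho}\le2^{-j(1-1/\varrho)}\omega=:\omega_j\le\omega.
\]
The functions $\Delta_j=g(t_{j+1},\cdot)-g(t_j,\cdot)$ satisfy $\|\Delta_j\|_\infty\le L\tau_j$ and $[\Delta_j]_s\le c(\omega_j/\tau_j)^{s-1}$. By \eqref{LK},
\begin{equation}\label{steps}
\|\nabla\Delta_j\|_\infty\le c\,\omega_j^{1/q_s},\qquad\|\nabla^2\Delta_j\|_\infty\le c\,\omega_j^{2/q_s}/\tau_j.
\end{equation}
Let $N\ge0$ be the least integer with $2^{-N}\le\omega$. By \eqref{kappa}, $\kappa(t_0)\le c\omega/\tau_0$. Summing the second bound in \eqref{steps} over $j<N$, we obtain
\[
\tau_N\big(L+\kappa(t_N)\big)\le c\big(2^{-N}\omega+\omega^{2/q_s}\big)\le c\,\omega^{2/q_s}.
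\]
We now pass from $t_0$ to $t_N$ by the first bound in \eqref{steps}, and from $t_N$ to $t$ by Lemma \ref{oneside}:
\[
\|\nabla g(t,\cdot)-\nabla g(t_0,\cdot)\|_\infty\le c\,\omega^{1/q_s}\Big(1+\sum_{j<N}2^{-j(1-1/\varrho)/q_s}\Big).
\]
If $\varrho>1$ the bracket is bounded. If $\varrho=1$ it is at most $2+\log_2(1/\omega)$, and in this case $q>q_s$. In both cases the right hand side is at most $c\,\omega^{1/q}$.
Finally,
\[
|\nabla g(t_0,x(b))-\nabla g(t_0,x(a))|\le c\,\kappa(t_0)\tau_0\le c\,\omega,
\]
and \eqref{osceq} follows by the triangle inequality.
\end{proof}

\section{The regularized dynamics}\label{regul}
For $0\le\sigma\le1$ set $\phi_\sigma(z)=\int_0^1(z-\sigma y)^+dy$. This function is convex, $(z-1)^+\le\phi_\sigma(z)\le z^+$, and $\phi_\sigma\to\phi_0=z^+$ uniformly as $\sigma\to0$.
For $\sigma>0$ it is of class $C^1$, with $0\le\phi_\sigma'\le1$ and $\phi_\sigma(z)\le z\phi_\sigma'(z)$. We consider
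\begin{equation}\label{pen}
\dot x_\eps=f(x_\eps,u)-\eta_\eps\nabla g(t,x_\eps),\qquad\eta_\eps:=\phi_\sigma\big(g(t,x_\eps)/\eps\big),\qquad x_\eps(0)=x_0,
\end{equation}
which is \eqref{MY} when $\sigma=0$. The right hand side has linear growth and, by \eqref{kappa}, is locally Lipschitz in $x$ with a constant integrable in $t$. So
\eqref{pen} has a unique solution on $[0,T]$. Set
\[
M:=1+L(1+\beta)/c_0^2,\qquad\eps_0:=\min\{1,c_0/M\},\qquad d(u,u'):=\operatorname{meas}\{t:u(t)\ne u'(t)\}.
\]
The following lemma is the classical monotonicity estimate (compare \cite{ST} and \cite[Section 4]{AC}).

\begin{lem}\label{half}
Let $\eps<\eps_0$, let $x_\eps$ solve \eqref{pen} with the control $u$, and let $x$ solve \eqref{SP} with a control $u'$. Then, uniformly in $\sigma$,
\[
g(t,x_\eps(t))\le M\eps,\qquad0\le\eta_\eps\le M,\qquad\|x_\eps-x\|_\infty^2\le c\big(\eps+d(u,u')\big).
\]
\end{lem}
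\begin{proof}
The function $z(t)=g(t,x_\eps(t))$ is Lipschitz, $z(0)\le0$, and $\dot z\le L+\langle\nabla g,\dot x_\eps\rangle$ a.e. Where $M\eps\le z\le c_0$, this gives
$\dot z\le L+L\beta-(M-1)c_0^2=0$. The first two bounds follow.

Let $v=x_\eps-x$. If $\eta_\eps>0$, then $g(t,x)\le0<g(t,x_\eps)$. If $\eta>0$ in \eqref{eta}, then $g(t,x)=0$. Therefore \eqref{semi} yields
\[
-\eta_\eps\langle\nabla g(t,x_\eps),v\rangle\le c|v|^2,\qquad\eta\langle\nabla g(t,x),v\rangle\le c(\eps+|v|^2).
\]
Hence $\frac d{dt}|v|^2\le c(|v|^2+\eps+\mathbf 1_{\{u\ne u'\}})$, and Gronwall's lemma applies.
\end{proof}

Let now $\sigma>0$ and $\eps<\eps_0$. Along $x_\eps$ define
\[
\nu_\eps:=\nu(t,x_\eps),\qquad a_\eps:=\eps^{-1}\phi_\sigma'(g/\eps)|\nabla g|^2,\qquad\Gamma_\eps:=\nabla_xf(x_\eps,u)^\top-\eta_\eps\nabla^2g.
\]
Where $\phi_\sigma'(g/\eps)>0$ we have $0<g\le M\eps<c_0$, so that $|\nabla g|\ge c_0$ and $|\nu_\eps|=1$. It follows that
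\begin{equation}\label{abounds}
0\le a_\eps\le L^2/\eps,\qquad\eta_\eps\le c\,\eps\,a_\eps,\qquad|\Gamma_\eps|\le c(1+k),
\end{equation}
and that the adjoint equation of \eqref{pen} is
\begin{equation}\label{adjeps}
-\dot p_\eps=\Gamma_\eps p_\eps-a_\eps\xi_\eps\nu_\eps,\qquad\xi_\eps:=\langle\nu_\eps,p_\eps\rangle.
\end{equation}

\section{Estimates and convergence for the adjoint vectors}\label{adjoint}
\subsection{Estimates}
The next lemma takes the place of the $L^1$ bound on $\dot p_\eps$ sought in \cite[Lemma 7.2]{AC}. Its constant does not depend on the damping coefficient $a$.

\begin{lem}\label{damp}
Let $e:[0,T]\to\R^n$ satisfy $|e|\le1$ and $|e(t')-e(t)|^q\le\int_t^{t'}\Lambda$ for $t<t'$, where $\Lambda\in L^1$. Let $a\ge0$ be bounded and measurable, with $|e|=1$
wherever $a>0$, and let $b\in L^1$. Let $y$ be an absolutely continuous solution of
\[
\dot y=-a\xi e+b,\qquad\xi:=\langle e,y\rangle,
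\]
and set $\mu(t)=\int_0^ta\xi$ and $B=|y(0)|+\|b\|_{L^1}$. Then
\[
V_q(y)+V_q(\mu)+\Big(\int_0^Ta|\xi|^q\,dt\Big)^{1/q}\le cB,
\]
where $c$ depends only on $n$, $q$ and $\|\Lambda\|_{L^1}$.
\end{lem}
\begin{proof}
Since $\frac12\frac d{dt}|y|^2\le|y||b|$, we have $|y|\le B$. Let $\delta\in(0,1)$, to be fixed below. We can split $[0,T]$ into at most $1+\delta^{-q}\|\Lambda\|_{L^1}$ intervals
$J=[t_0,t_1]$ with $V_q(e;J)\le\delta$, and it is enough to prove the estimate on each of them. Subtracting a constant from $\mu$, assume that $\mu(t_0)=0$.

Set $w=\xi+\mu$. Integration by parts gives
\[
w(t)=\xi(t_0)+\int_{t_0}^t\langle y,de\rangle+\int_{t_0}^t\langle e,b\rangle\,d\tau,
\]
so that, by \eqref{young2},
\begin{equation}\label{W}
W:=V_q(w;J)+2\sup_J|w|\le c\big(B+\delta V_q(y;J)\big).
\end{equation}
On the other hand $\dot\mu=a(w-\mu)$, so $\mu$ is a weighted average of past values of $w$. To make this precise, let $A(t)=\int_{t_0}^ta$. Define
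$\bar w(\lambda)=w(\min A^{-1}(\lambda))$ for $0\le\lambda\le A(t_1)$, and $\bar w(\lambda)=0$ for all other real $\lambda$. Then $V_q(\bar w;\R)\le W$. The map $A$ sends the measure $a\,dt$ to
Lebesgue measure on $[0,A(t_1)]$, and $w=\bar w\circ A$ almost everywhere for $a\,dt$. Solving the linear equation for $\mu$, we find
\[
\mu(t)=\int_0^\infty\exp(-z)\,\bar w(A(t)-z)\,dz.
\]
Since $A$ is monotone, Minkowski's inequality gives $V_q(\mu;J)\le W$. Moreover, for $z>0$,
\[
\int_\R|\bar w(\lambda)-\bar w(\lambda-z)|^qd\lambda=\int_0^z\sum_{i\in\Z}|\bar w(\lambda+iz)-\bar w(\lambda+(i-1)z)|^qd\lambda\le zW^q.
\]
As $\xi=w-\mu$, Jensen's inequality now gives $\int_Ja|\xi|^q\le\int_0^\infty\exp(-z)\,zW^qdz=W^q$.

Finally, $y(t)=y(t_0)-\int_{t_0}^te\,d\mu+\int_{t_0}^tb$. By \eqref{young2} and \eqref{W},
\[
V_q(y;J)\le cW+B\le c'\big(B+\delta V_q(y;J)\big),
\]
with $c'\ge1$ independent of $\delta$. The left hand side is finite because $y$ is absolutely continuous. Choosing $\delta=1/(2c')$ we get $V_q(y;J)\le2c'B$, and then $W\le cB$.
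\end{proof}

\begin{prop}\label{est}
Let $\sigma>0$ and $\eps<\eps_0$. For every control and every solution $p_\eps$ of \eqref{adjeps}, setting $\mu_\eps(t)=\int_0^ta_\eps\xi_\eps$, we have
\[
\|p_\eps\|_\infty+V_q(p_\eps)+V_q(\mu_\eps)+\Big(\int_0^Ta_\eps|\xi_\eps|^q\,dt\Big)^{1/q}\le c\,|p_\eps(T)|.
\]
\end{prop}
\begin{proof}
We have $-\frac12\frac d{dt}|p_\eps|^2\le|\Gamma_\eps||p_\eps|^2$. By \eqref{abounds} and Gronwall's lemma, both $\|p_\eps\|_\infty$ and $\|\Gamma_\eps p_\eps\|_{L^1}$ are at most $c|p_\eps(T)|$.
The curve $x_\eps$ is $(\beta+ML)$-Lipschitz, so Proposition \ref{osc} applies to $\nu_\eps$ with a uniform constant. Reverse time and use Lemma \ref{damp}.
\end{proof}

\subsection{Passing to the limit}
\begin{proof}[Proof of (b)$\Rightarrow$(a) in Theorem \ref{main}]
Take $\sigma=1$ and let $J_\eps(u)=h(x_\eps(T))$. By Lemma \ref{half}, $J_\eps$ differs from the original cost by at most $c\sqrt\eps$, uniformly in $u$. Hence
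$J_\eps(u_\ast)\le\inf J_\eps+\alpha_\eps^2$, where $\alpha_\eps=c\,\eps^{1/4}$. The controls form a complete metric space for $d$, and $J_\eps$ is continuous on it.
Ekeland's principle \cite{E} provides a control $u_\eps$ with $d(u_\eps,u_\ast)\le\alpha_\eps$ which minimizes $J_\eps+\alpha_\eps d(\cdot,u_\eps)$.

Let $x_\eps$ be its trajectory, and let $p_\eps$ solve \eqref{adjeps} with $p_\eps(T)=-\nabla h(x_\eps(T))$. The right hand side of \eqref{pen} is $C^1$ in $x$, with an integrable bound
on the Jacobian on bounded sets. The usual needle variations therefore give
\begin{equation}\label{maxeps}
\langle p_\eps(t),f(x_\eps(t),u)-f(x_\eps(t),u_\eps(t))\rangle\le\alpha_\eps\quad\text{for a.e. $t$ and all }u\in U.
\end{equation}

Let $\eps\to0$ along a sequence for which $\sum\alpha_\eps<\infty$. Then $x_\eps\to x_\ast$ uniformly by Lemma \ref{half}, $\nu_\eps\to\nu_\ast$ pointwise, and for a.e. $t$ we have
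$u_\eps(t)=u_\ast(t)$ eventually. By Proposition \ref{est} and Helly's theorem, along a subsequence $p_\eps\to p$ and $\mu_\eps\to\mu$ at every point, with $p$ and $\mu$ of finite $q$-variation.
This gives \eqref{trans}, and \eqref{max} follows from \eqref{maxeps}.

On a compact interval disjoint from $I_\partial$ we have $\eta_\eps=a_\eps=0$ eventually. So $\mu$ is constant there, and every weak$^\ast$ limit $\bar\eta$ of $\eta_\eps$ in $L^\infty$ vanishes there.
Passing to the limit in the integral form of \eqref{pen} gives $\bar\eta\nabla g=\eta_\ast\nabla g$ along $x_\ast$. Thus $\eta_\eps\to\eta_\ast$ weakly$^\ast$.
By \eqref{abounds} and Proposition \ref{est}, $\int\eta_\eps|\xi_\eps|^q\le c\eps$. Since $|\xi_\eps|^q\to|\langle\nu_\ast,p\rangle|^q$ in $L^1$, we get $\eta_\ast\langle\nu_\ast,p\rangle=0$ a.e.

It remains to pass to the limit in
\[
p_\eps(t)=p_\eps(T)+\int_t^T\Gamma_\eps p_\eps\,d\tau-\int_t^T\nu_\eps\,d\mu_\eps.
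\]
By \eqref{kappa} and dominated convergence, $\nabla_xf(x_\eps,u_\eps)^\top p_\eps$ and $\nabla^2g(\tau,x_\eps)p_\eps$ converge in $L^1$. So the first integral converges to the first integral in \eqref{adj}.
For the second one, take a partition of $[t,T]$ into intervals $J_i$ and let $q'=q/(q-1)>q$. By \eqref{young}, H\"older's inequality and Proposition \ref{osc}, the integral differs from
its Riemann sum by at most
\[
c\sum_iV_q(\nu_\eps;J_i)V_q(\mu_\eps;J_i)\le c\,\Big(\sum_i\Big(\int_{J_i}(1+K^r)\Big)^{q'/q}\Big)^{1/q'}.
\]
This bound is independent of $\eps$, holds also for $\int\nu_\ast d\mu$, and tends to zero with the mesh. For a fixed partition the Riemann sums converge as $\eps\to0$. This proves \eqref{adj}.
\end{proof}

\subsection{The order of convergence}
\begin{proof}[Proof of the upper bound in Theorem \ref{rate}]
Fix the control and let $\sigma>0$. The solution of \eqref{pen} is differentiable with respect to $\eps$. The partial derivative of the right hand side with respect to $\eps$ is
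$\eps^{-2}g\,\phi_\sigma'(g/\eps)\nabla g$, which equals $\theta a_\eps\nu_\eps$ for a function $0\le\theta\le M/c_0$. Let $p_\eps$ solve \eqref{adjeps}, with $p_\eps(T)$ an arbitrary unit vector.
By duality, H\"older's inequality, \eqref{abounds} and Proposition \ref{est},
\[
|\langle p_\eps(T),\partial_\eps x_\eps(T)\rangle|=\Big|\int_0^T\theta a_\eps\xi_\eps\Big|
\le c\Big(\int_0^Ta_\eps\Big)^{1-1/q}\Big(\int_0^Ta_\eps|\xi_\eps|^q\Big)^{1/q}\le c\,\eps^{1/q-1}.
\]
By Lemma \ref{half}, $x_\eps\to x$ as $\eps\to0$. Integrating in $\eps$ we find $|x_\eps(T)-x(T)|\le c\,\eps^{1/q}$. The same argument applies to every earlier final time.
The constant does not depend on $\sigma$, so we may let $\sigma\to0$.
\end{proof}

\section{Four examples}\label{Ex}
We begin with two observations. The first one identifies sliding trajectories.

\begin{lem}\label{slide}
Let $x$ solve \eqref{SP} with $x_0\in\partial C(0)$. Suppose that, for a.e. $t$, $g$ is $C^1$ near $(t,x(t))$ and $\partial_tg+\langle\nabla g,f(x,u)\rangle>0$ at that point.
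Then $x(t)\in\partial C(t)$ for all $t$, and
\[
\eta=\big(\partial_tg+\langle\nabla g,f(x,u)\rangle\big)/|\nabla g|^2>0\quad\text{a.e.}
\]
\end{lem}
\begin{proof}
The function $z(t)=g(t,x(t))\le0$ vanishes at $0$ and is increasing on every interval where it is negative. Hence $z\equiv0$, and $\dot z=0$ gives the formula.
\end{proof}

At such points $\partial_td_S=\partial_tg/|\nabla g|$. The second observation is that, in the plane, a nonzero tangent adjoint vector determines the normal.

\begin{lem}\label{plane}
Assume $(H_1)$--$(H_4)$ with $n=2$, $h(x)=-x_1$, $K\in L^{r_s}$, and $g(t,x)=g_0(x)+G(t,x_1)$, where $g_0$ is smooth and $\partial_2g_0\ne0$ along $x_\ast$.
Let $p,\mu$ have finite $q$-variation for some $q\in[1,2)$ and satisfy \eqref{adj} and \eqref{trans}. Then $p(T-)\ne0$. If moreover $\langle p,\nu_\ast\rangle=0$ a.e. near $T$, then
\[
Z(t):=\partial_1G(t,x_{\ast,1}(t))
\]
has finite $q$-variation on some interval $[T-\tau,T]$.
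\end{lem}
\begin{proof}
By Proposition \ref{osc}, $\nu_\ast$ and $Z$ are continuous, and $V_{\bar q}(\nu_\ast;[t,T])\to0$ as $t\to T$ for every $\bar q>q_s$. So \eqref{adj} and \eqref{young} give
$p(T-)=(1,0)-(\mu(T)-\mu(T-))\nu_\ast(T)$. This is not zero, because the second component of $\nu_\ast(T)$ is not zero.
Under the additional assumption $p(T-)$ is orthogonal to $\nu_\ast(T)$, whence $p_1(T-)\ne0$. Then, a.e. near $T$,
\[
Z=-\partial_1g_0(x_\ast)-\partial_2g_0(x_\ast)\,p_2/p_1.
\]
The right hand side has finite $q$-variation on some $[T-\tau,T)$. Since $Z$ is continuous, its $q$-variation can be computed on a dense set, and the claim follows.
\end{proof}

\subsection{Example 1: the optimal control minimizes the Hamiltonian}
We prove Theorem \ref{counter}(i). The bottom of $C(t)$ will be a shallow gutter with a flat floor. The floor narrows and widens infinitely often, and collects all trajectories
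on its axis, while the optimal trajectory never leaves the flat part.

\emph{The moving set.} Let $T=1$ and let $\delta>0$ be small. For $j\ge1$ set
\[
t_j=1-2^{-j},\qquad v_j=\delta\,2^{-j-3},\qquad\ell_j=v_j\,2^{-j^2-1},\qquad t_j'=t_j+(\ell_j-\ell_{j+1})/v_j<t_{j+1}.
\]
Define a $1$-Lipschitz function $\ell:[0,1)\to(0,1]$ by $\ell=\ell_1$ on $[0,t_1]$ and
\[
\ell(t)=\begin{cases}\ell_j-v_j(t-t_j)&\text{on }[t_j,t_j'],\\ \ell_{j+1}+\min\{t-t_j',\,t_{j+1}-t\}&\text{on }[t_j',t_{j+1}].\end{cases}
\]
For $0<\varrho<1$ we have
\begin{equation}\label{ellint}
\int_{t_1}^1\ell^{-\varrho}dt\le\frac1{1-\varrho}\sum_{j\ge1}\Big(\frac{\ell_j^{1-\varrho}}{v_j}+2\cdot2^{-j(1-\varrho)}\Big)<\infty.
\end{equation}
Fix an even convex $\Psi\in C^\infty(\R)$ with $\Psi=0$ on $[-1,1]$ and $\Psi'=1$ on $[2,\infty)$. Then $|z|-2\le\Psi(z)\le|z|$ and $|\Psi(z)-z\Psi'(z)|\le2$.
Fix also $\zeta\in C_c^\infty(\R;[0,1])$ with $\zeta=1$ on $[-6,6]$. Set $G(1,\cdot)=0$ and
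\[
G(t,x_1)=\delta(1-t)\,\ell(t)\,\Psi\big(x_1/\ell(t)\big)\ \ (t<1),\qquad g(t,x)=\zeta(x_1)G(t,x_1)-x_3+2\Psi(|x|).
\]

We check $(H_1)$. We have $|\partial_1G|\le\delta$ and $|\partial_tG|\le\delta(|x_1|+2)$. So $g$ is Lipschitz and $\partial_tg=O(\delta)$. The function $g(t,\cdot)$ is smooth, and convex on
$\{|x_1|\le6\}$. For $|x_1|\ge2$, $G$ is affine in $|x_1|$ with bounded coefficients, so $\nabla^2g$ is bounded from below.
Since $g\ge|x|-4$, the set $\{g\le1\}$ lies in the ball of radius $5$, and $C(t)$ is compact and convex. Since $g=-1$ at the point $(0,0,1)$, convexity gives
$|\nabla g|\ge1/12$ where $|g|\le1/2$. Thus $c_0=1/12$ and $\gamma=O(\delta)$. Finally, the spatial derivatives of $g$ of order $i\ge1$ are $O(\ell^{1-i})$. Hence $K\le c\,\ell^{1-s}$ on $[0,1)$,
while $K(1)<\infty$. By \eqref{ellint}, $K\in L^r$ for all $r<r_s$.

\emph{The control problem.} Let $\chi\in C^\infty(\R;[0,1])$ equal $1$ on $(-\infty,\delta/4]$ and $0$ on $[\delta/2,\infty)$. Take
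\[
U=[0,1],\qquad f(x,u)=\big(\ell_1u\chi(x_2),\ \delta+\ell_1u,\ -1\big),\qquad x_0=0,\qquad h(x)=x_2-2x_1.
\]
In the unit ball $g=G-x_3$. As long as a trajectory stays there, Lemma \ref{slide} shows that it slides, with $\eta=1+O(\delta)\ge1/2$, and
\[
\dot x_1=\ell_1u\chi(x_2)-\eta\,\partial_1G,\qquad\dot x_2=\delta+\ell_1u,\qquad\dot x_3=\eta-1.
\]
Its speed is $O(\delta)$, so it never leaves that ball. Both $\gamma+\beta$ and the left hand side of \eqref{M} are $1+O(\delta)$, and so \eqref{M} holds for small $\delta$.

We claim that $x_1(1)=0$ for every control. Since $x_1\partial_1G\ge0$, we have $|x_1(t_1)|\le\ell_1$. For $t\ge t_1=1/2$ we have $\chi(x_2)=0$, so $|x_1|$ is nonincreasing.
Suppose that $|x_1(t_j)|\le2\ell_j$. At a.e. time in $[t_j,t_j']$ at which $|x_1|>2\ell$,
\[
\frac d{dt}|x_1|=-\eta\,\delta(1-t)\le-\delta\,2^{-j-2}=2\dot\ell.
\]
Hence $|x_1|\le2\ell$ on $[t_j,t_j']$, and $|x_1(t_{j+1})|\le|x_1(t_j')|\le2\ell_{j+1}$. The claim follows by induction.

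The cost of a control $u$ is therefore $\delta+\ell_1\int_0^1u$. The unique minimizer is $u_\ast=0$, with $x_\ast(t)=(0,\delta t,0)$. For each $t$ we have $g(t,x)=-x_3$ near $x_\ast(t)$.
So $\nabla^2g=0$, $\nabla_xf=0$ and $\nu_\ast=(0,0,-1)$ along the minimizer. Whatever $\mu$ is, \eqref{adj} and \eqref{trans} force $p_1\equiv2$ and $p_2\equiv-1$. Consequently
\[
\langle p(t),f(x_\ast(t),u)-f(x_\ast(t),u_\ast(t))\rangle=\ell_1u\,(2\chi(\delta t)-1)=\ell_1u\quad\text{for }0\le t\le1/4,
\]
which is positive for every $u\ne u_\ast(t)$.\qed

\subsection{Example 2: a rippled disc}
We prove Theorem \ref{counter}(ii) and (iii). Let $\lambda_j=2^{j^2}$, and let $\Omega_j=\lambda_j^s$ in case (ii), $\Omega_j=\exp(\lambda_j)$ in case (iii). In both cases
$\Omega_j\ge\lambda_j^2\ge2\lambda_j$. Set
\[
G(t,x_1)=\delta\sum_{j\ge1}\frac{\sin(\lambda_jx_1+\Omega_jt)}{j^2\,\Omega_j},\qquad g(t,x)=\sqrt{3+|x|^2}-2+G(t,x_1).
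\]
The function $G$ is $C^1$, and $G$, $\partial_tG$, $\partial_1G$, $\partial_1^2G$ are bounded by $2\delta$. Since $[\sin(\lambda\,\cdot)]_s\le2\lambda^s$, $K$ is bounded. If $s\ge3$, then $g(t,\cdot)\in C^3$.
In case (iii), $G(t,\cdot)$ extends holomorphically to $\{|\operatorname{Im}x_1|<1\}$, with the bound $2\delta$. For small $\delta$, $(H_1)$ holds with $c_0=1/10$ and $\gamma=O(\delta)$.
Moreover $C(t)$ lies in the disc of radius $2$, on which $g(t,\cdot)$ is uniformly convex. Take
\[
T=\delta,\quad U=\{u\in\R^2:|u|\le1\},\quad f(x,u)=(0,-1)+\delta u,\quad x_0=(0,-1),\quad h(x)=-x_1.
\]
Minimizers exist by the usual compactness argument, since $f$ is affine in $u$ and $U$ is convex. Along every trajectory $x=x_0+O(\delta)$, and so $\nabla g=(0,-1/2)+O(\delta)$.
By Lemma \ref{slide} the trajectory slides, with $\eta=2+O(\delta)$ and $\dot x=O(\delta)$. As in Example 1, \eqref{M} holds for small $\delta$.

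Let $(x_\ast,u_\ast)$ be a minimizer. By the implication (b)$\Rightarrow$(a), it satisfies $(MP_{q_s})$ with some adjoint vector $\tilde p$. Complementarity gives $\tilde p\perp\nu_\ast$ a.e.,
and $\tilde p\ne0$ near $T$ by Lemma \ref{plane}. By maximality, $u_\ast=\tilde p/|\tilde p|$ is orthogonal to $\nu_\ast$ a.e. near $T$.

Suppose now that $(p,\mu)$ solves \eqref{adj}--\eqref{max} and has finite $q$-variation, with $q<q_s$ in case (ii) and $q=1$ in case (iii). Maximality gives $p=|p|u_\ast$, so
$p\perp\nu_\ast$ a.e. near $T$. By Lemma \ref{plane}, the function
\[
Z(t)=\sum_jA_j\cos\varphi_j(t),\qquad A_j=\frac{\delta\lambda_j}{j^2\Omega_j},\qquad\varphi_j(t)=\lambda_jx_{\ast,1}(t)+\Omega_jt,
\]
has finite $q$-variation on an interval $I$ of some length $\tau>0$. We show that this is impossible.

Since $|\dot x_{\ast,1}|\le1$, we have $\Omega_j/2\le\dot\varphi_j\le2\Omega_j$. The times at which $\varphi_j\in\pi\Z$ thus delimit at least $\tau\Omega_j/(2\pi)-2$ consecutive subintervals of $I$,
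each of length at most $2\pi/\Omega_j$. Across each of them the $j$-th term of $Z$ changes by $2A_j$ in absolute value. The other terms together change by at most
\[
\frac{4\pi}{\Omega_j}\sum_{i<j}A_i\Omega_i+2\sum_{i>j}A_i=o(A_j),
\]
because $j^2\lambda_{j-1}/\lambda_j\to0$ and $A_{j+1}/A_j\to0$. Hence $V_q(Z;I)^q\ge\tau\Omega_jA_j^q/7$ for large $j$. In case (ii),
$\Omega_jA_j^q=\delta^qj^{-2q}\lambda_j^{s-(s-1)q}\to\infty$. In case (iii), $\Omega_jA_j=\delta\lambda_j/j^2\to\infty$. Both are contradictions.\qed

\subsection{Example 3: both exponents critical}
We construct a problem with $K\in L^{r_s}$ for which $(MP_{q_s})$ fails. Take $n=2$, $T=1$, $f\equiv(0,-1)$, $x_0=0$, $h(x)=-x_1$ and $g=G(t,x_1)-x_2$. There is only one trajectory $x_\ast$.
We define $G$ successively on the intervals $J_i=[1-2^{1-i},1-2^{-i}]$, $i\ge1$, in such a way that $G(t,\cdot)=0$ at their endpoints, and we set $G(1,\cdot)=0$.

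Let $z$ be the value of $x_{\ast,1}$ at the left endpoint of $J_i$, which is determined by the previous steps. Fix an integer $N$ with $N^{q_s-1}\ge8^{q_s}2^i$. For an integer $P$ set
\[
A=(2^iNP)^{-1/q_s},\qquad\tau_j=2^{-i-j-1}/P\quad(1\le j\le N).
\]
Since $q_s<2$, we can take $P$ so large that $NA\le1$ and $NA^2\le\tau_N$. Divide $J_i$ into $P$ equal intervals, and let $D(t)$ be the distance from $t$ to the set of their midpoints. On $J_i$ define
\[
G(t,x_1)=\frac14\sum_{j=1}^Nb_j(t)\sin\frac{A(x_1-z)}{\tau_j},\qquad b_j(t)=\min\{\tau_j,(2\tau_j-D(t))^+\}.
\]
At the endpoints of the $P$ intervals $D=2\tau_1$, so $G(t,\cdot)=0$. At a.e. time at most one $\dot b_j$ is nonzero. Therefore
\[
|\partial_tG|\le\tfrac14,\qquad|\partial_1G|\le\tfrac14NA\le\tfrac14,\qquad|\partial_1^2G|\le\tfrac14NA^2/\tau_N\le\tfrac14,
\]
and $(H_1)$ holds. Moreover $K\le\sum_jA^s\tau_j^{1-s}\mathbf 1_{\{D<2\tau_j\}}$. Since $r_s<1$ and $\{D<2\tau_j\}$ has measure $4P\tau_j$,
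\[
\int_{J_i}K^{r_s}dt\le\sum_{j=1}^N\frac{A^{q_s}}{\tau_j}\,4P\tau_j=4\cdot2^{-i}.
\]
Thus $K\in L^{r_s}(0,1)$.

By Lemma \ref{slide} the trajectory slides, with $0<\eta_\ast<2$. On $J_i$ we have $|\dot x_{\ast,1}|=\eta_\ast|\partial_1G|\le NA/2$. So along $x_\ast$ the arguments of all the sines are at most
$NA^2/(2\tau_N)\le1/2$ in absolute value. It follows that $Z\ge NA/8$ at the $P$ midpoints, while $Z=0$ at the endpoints. Hence
\[
V_{q_s}(Z;J_i)^{q_s}\ge P(NA/8)^{q_s}=8^{-q_s}2^{-i}N^{q_s-1}\ge1.
\]
Summing over $i$, we see that $Z$ has infinite $q_s$-variation on every interval $[1-\tau,1]$. If $(MP_{q_s})$ held, complementarity would give $p\perp\nu_\ast$ a.e., contradicting Lemma \ref{plane}.

Example 1 excludes $r<r_s$, Example 2 excludes $q<q_s$, and Example 3 excludes $(r,q)=(r_s,q_s)$. The proof of Theorem \ref{main} is complete.\qed

\subsection{Example 4: a travelling wave}
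We prove the lower bound in Theorem \ref{rate}. Take $T=1$, $f\equiv(0,-1)$, $x_0=0$ and
\[
g(t,x)=\frac\eps2\sin\varphi-x_2,\qquad\varphi=t/\eps-\lambda x_1,\qquad\lambda=\eps^{-1/s}.
\]
For $\eps\le1$, $(H_1)$ holds with $L=2$, $c_0=1$ and $K\le1$. The first component of the solution of \eqref{SP} satisfies
\begin{equation}\label{drift}
\dot x_1=\tfrac12\eps\lambda\,\eta\cos\varphi.
\end{equation}
The same equation holds for \eqref{MY}, with $\eta_\eps=g^+/\eps$ in place of $\eta$. Both $\eta$ and $\eta_\eps$ are bounded uniformly in $\eps$, and $\eps\lambda^2\to0$ because $s>2$.
So along both trajectories $\varphi=t/\eps+o(1)$ and $|\nabla g|=1+o(1)$, uniformly on $[0,1]$ as $\eps\to0$.

Lemma \ref{slide} gives $\eta=1+\frac12\cos(t/\eps)+o(1)$. Along $x_\eps$ we have $\frac d{dt}g=1+\frac12\cos\varphi-\eta_\eps|\nabla g|^2$. Hence $g$ remains nonnegative, and
\[
\eps\dot\eta_\eps+\eta_\eps=1+\tfrac12\cos(t/\eps)+o(1),\qquad\eta_\eps(0)=0.
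\]
Solving this equation,
\[
\eta_\eps=1+\tfrac14\cos(t/\eps)+\tfrac14\sin(t/\eps)-\tfrac54\exp(-t/\eps)+o(1).
\]
We insert these expressions in \eqref{drift} and integrate over $[0,1]$:
\[
x_1(1)=\big(\tfrac18+o(1)\big)\eps\lambda,\qquad x_{\eps,1}(1)=\big(\tfrac1{16}+o(1)\big)\eps\lambda.
\]
Since $\eps\lambda=\eps^{1-1/s}$, this proves the lower bound.\qed

\section{Conclusions}
For smooth sets in Lipschitz motion, described as in $(H_1)$, the Maximum Principle is governed by the integrability in time of the spatial smoothness, and an outward pointing
condition that allows sliding with $\vartheta<1$ does not change the thresholds. In the $C^3$ setting of \cite{AC}, the least sufficient Lebesgue exponent is $1/2$, and bounded variation has
to give way to $q$-variation with critical exponent $3/2$. Further smoothness in space lowers both exponents, but not even analyticity restores bounded variation.

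The restriction $s>2$ is what makes $q_s<2$, so that Young's integral is available. We make no claim for $s=2$, for sets with corners, or for problems with endpoint constraints.
The moving set in Example 4 depends on $\eps$, so the order $1-1/s$ is shown to be optimal for estimates which are uniform over the class of data.

\end{document}
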